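\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\ct}{\mathrm{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Jdep}{J_{\mathrm{dep}}}

\begin{document}

\title{Maximum-Likelihood Quantum Process Tomography\\ by Schatten Scaling}
\author{Claude}
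\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum process tomography (QPT) asks for an estimate of an unknown quantum device from experiments on it.
For quantum states, the maximum-likelihood (ML) estimate can be approximated in a number of iterations logarithmic in the dimension.
For channels, detectors, and multi-time processes, the normalization constraint is matrix-valued, and the iteration bounds we know of are polynomial in the dimension or the sample size, hence exponential in the number of qubits.
We give an algorithm that returns an $\varepsilon$-approximate ML estimate of an $r$-step process in $O( r^2 \varepsilon^{-1} \log^3 ( D / \varepsilon ) )$ iterations, where $D$ is the dimension of the Choi matrix.
Each iteration takes one pass over the data and $O(D^3)$ further operations, and no assumption is made on the data.
The algorithm is also a width-independent solver for positive semi-definite programs over quantum strategies.
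As a consequence, $\mathrm{QIP} = \mathrm{PSPACE}$ continues to hold when the acceptance probabilities are exponentially small and only their ratio is bounded away from one.
\end{abstract}

\section{Introduction} \label{sec_intro}

Quantum process tomography (QPT) is the problem of identifying an unknown quantum device by preparing its inputs and measuring its outputs \cite{Chuang1997}.
The device may be a noisy gate, a detector, or a system that is probed at several times and keeps a memory in between.
In each case a standard estimator is the maximum-likelihood (ML) estimator, constrained to describe a physically valid device \cite{Fiurasek2001a,Fiurasek2001b,Jezek2003,Knee2018,White2022}.

The ML estimator minimizes a convex function.
However, the derivatives of this function are unbounded, and the dimension $D$ is exponential in the number of qubits.
Much is known about these obstacles in quantum state tomography (QST).
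Lin, Hsu, and Li \cite{Lin2020} extended Soft-Bayes to density matrices through an update of the form $\exp( \log \rho + \log G )$, and obtained a stochastic algorithm with $O( \varepsilon^{-2} D \log D )$ iterations.
Lin, Cheng, and Li \cite{Lin2021} used the same update with the full gradient and showed that $\varepsilon^{-1} \log D$ iterations suffice.
Thus, for states, the number of passes over the data needs to grow only linearly with the number of qubits.

We know of no comparable result for processes.
A channel can be encoded in a bipartite state, so QPT is often said to reduce to QST \cite{Altepeter2003,Lin2020}.
As an optimization problem, however, the reduction is only a relaxation.
It replaces the requirement that the channel preserve the trace, a matrix equation, by one scalar equation, and its solution is in general not a channel.
The fixed-point iteration of Je\v{z}ek, Fiur\'{a}\v{s}ek, and Hradil \cite{Jezek2003} respects the constraint.
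It contains the $R \rho R$ method as a special case and therefore does not always converge \cite{Rehacek2007}.
Its diluted version \cite{Anis2012} and projected gradient descent \cite{Knee2018} come without iteration complexity bounds.
General-purpose methods do have such bounds, but these are polynomial in $D$ or in the sample size (Section \ref{sec_comparison}).

In this paper, we show that ML QPT needs only polylogarithmically many passes over the data.
Our algorithm, which we call Schatten Scaling, applies to any process with $r$ time steps; channels, detectors, and instruments have $r = 1$.
It stops after $O( r^2 \varepsilon^{-1} \log^3 ( D / \varepsilon ) )$ iterations with an exactly feasible estimate and a certificate that its optimization error is at most $\varepsilon$.
The bound does not depend on the sample size, the experiments, or any condition number.

The main difficulty is that the update $\exp( \log \rho + \log G )$ does not survive a matrix-valued constraint.
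If one inserts the Lagrange multiplier in the exponent, the iterates can converge to the wrong point, even with one data point (Section \ref{sec_cover}).
We work with the dual problem instead and regard it as a problem of scaling a chain of matrices, measured in a Schatten norm.
The analysis rests on two estimates that involve the same quantities, namely the fidelities between neighbouring links of the chain.
If some fidelity is small, a closed-form scaling step lowers the dual objective.
If all of them are close to one, the links can be glued into a feasible process that nearly attains the dual objective.

An additive error in the log-likelihood is a relative error in the likelihood.
The algorithm therefore approximates the best success probability of a quantum strategy within a factor $e^{\varepsilon}$, however small this probability is.
Section \ref{sec_strategies} uses this to strengthen the theorem $\mathrm{QIP} = \mathrm{PSPACE}$ \cite{Jain2011a}.

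Our contribution is theoretical.
The algorithm is a batch method, the constant in our bound is large, and we report no experiments.
For QST itself, it does not improve on \cite{Lin2021}.

\subsection{Related work}

For ML QST, the stochastic algorithm of \cite{Lin2020} has been improved to $\tilde{O}( D^3 / \varepsilon^2 )$ time \cite{Tsai2024}, and the corresponding online problem admits polylogarithmic regret in polynomial time \cite{Zimmert2022}.
Zhao \cite{Zhao2022} extended the batch method of \cite{Lin2021} to symmetric cones and to a class of logarithmically homogeneous objectives.
His feasible set is still cut out by a single trace constraint.
For QPT, finite-sample statistical guarantees are known for estimators other than the ML estimator \cite{Surawy2022,Afham2026}.

A solver for positive semi-definite programs is called \emph{width-independent} if its iteration complexity for a given relative error is polylogarithmic in the size and the scale of the data.
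Such solvers are known for maximizing $\min_n \tr( A_n \rho )$ over density matrices \cite{Jain2011b,Peng2012,AllenZhu2016}.
A solver for more general positive programs was proposed in \cite{Jambulapati2020}, but its authors have reported an error in the iteration bound.
Programs with partial-trace constraints describe quantum interactive proofs, and they can be solved in parallel by matrix multiplicative weights \cite{Jain2011a,Gutoski2013}.
Those algorithms have additive error, and their iteration complexities are polynomial in its inverse.
When the gap between the acceptance probabilities may be doubly exponentially small, quantum interactive proofs capture $\mathrm{EXP}$ \cite{Ito2012}.

Several of our tools come from earlier work.
The idea of minimizing a norm over scalings comes from operator scaling \cite{Gurvits2004,Burgisser2019}.
Inequalities of Lieb--Thirring type were used to analyze width-independent solvers in \cite{AllenZhu2016}.
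Our step is the minimizer in Alberti's variational formula for the fidelity \cite{Alberti1983}.
Repairing an approximately consistent transcript by repeated use of Uhlmann's theorem \cite{Uhlmann1976} is an idea we take from Gutoski and Wu \cite{Gutoski2013}.
We apply it to a rescaled protocol, which is what turns additive error into relative error.

\subsection{Notations}

All spaces are finite-dimensional complex Hilbert spaces, and logarithms are natural.
The conjugate transpose of $M$ is $M^{\ct}$, and $M^{-\ct}$ is its inverse.
The relation $A \geq B$ means that $A - B$ is positive semi-definite.
The partial trace over $\cY$ is $\tr_{\cY}$.
The Schatten $p$-norm is $\lVert M \rVert_p \coloneqq ( \tr ( M^{\ct} M )^{p/2} )^{1/p}$; it is non-increasing in $p$ and dominates the operator norm.
We set $\langle A, B \rangle \coloneqq \tr( A^{\ct} B )$.
For positive vectors $w$ and $s$, not necessarily normalized, $\KL( w \Vert s ) \coloneqq \sum_n w_n \log ( w_n / s_n )$.
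The symbol $\tilde{O}$ hides factors polylogarithmic in $D$, $N$, and $1 / \varepsilon$.
Time complexities count arithmetic operations, and an eigendecomposition of a $D$-by-$D$ matrix is charged $O( D^3 )$.

\section{Preliminaries}

\subsection{Maximum-Likelihood Quantum Process Tomography}

A channel from $\cX$ to $\cY$ is represented by its \emph{Choi matrix}, a matrix $J \geq 0$ on $\cX \otimes \cY$ with $\tr_{\cY} J = I_{\cX}$.
If the input is the state $\sigma$, a measurement outcome with POVM element $\Pi$ has probability $\tr( ( \sigma^{\mathrm{T}} \otimes \Pi ) J )$.

More generally, consider a device that receives a system $\cX_k$ and returns a system $\cY_k$ at each time $k = 1, \ldots, r$.
Define
\[
\cH_0 \coloneqq \mathbb{C}, \qquad \cG_k \coloneqq \cH_{k-1} \otimes \cX_k, \qquad \cH_k \coloneqq \cG_k \otimes \cY_k .
\]
A matrix $J$ on $\cH_r$ is a \emph{comb}, or a \emph{strategy}, if there are matrices $J_k \geq 0$ on $\cH_k$ such that
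\begin{equation} \label{eq_comb}
J_0 = 1, \qquad J_r = J, \qquad \tr_{\cY_k} J_k = J_{k-1} \otimes I_{\cX_k} \quad ( 1 \leq k \leq r ) .
\end{equation}
Combs are exactly the Choi matrices of such devices.
Every outcome of every experiment, including adaptive experiments with entangled ancillas, has probability $\tr( A J )$ for a matrix $A \geq 0$ determined by the experiment and the outcome \cite{Gutoski2007,Chiribella2009}.

Let $\cC$ be the set of combs.
Put $D_{\cX} \coloneqq \prod_k \dim \cX_k$, $D_{\cY} \coloneqq \prod_k \dim \cY_k$, and $D \coloneqq D_{\cX} D_{\cY}$.
Every comb has trace $D_{\cX}$, and the completely depolarizing process $\Jdep \coloneqq I / D_{\cY}$ is a comb.
We discard time steps at which both spaces are one-dimensional, so $1 \leq r \leq \log_2 D$.

A \emph{data-set} consists of non-zero matrices $A_1, \ldots, A_N \geq 0$ on $\cH_r$ and positive frequencies $w_1, \ldots, w_N$ that sum to one.
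The ML estimator is
\begin{equation} \label{eq_problem}
J^\star \in \argmin_{J \in \cC} f( J ), \qquad f( J ) \coloneqq - \sum_{n=1}^N w_n \log \tr( A_n J ) .
\end{equation}
ML QST is the case $r = \dim \cX_1 = 1$.
Detector and instrument tomography are the cases in which all or part of $\cY_1$ is a classical register.
The matrices $A_n$ are then block diagonal in that register.
Dephasing the register of a solution leaves $f$ unchanged and produces a valid detector or instrument.

\subsection{Cover's Method and a Failed Extension} \label{sec_cover}

Cover's method \cite{Cover1984} is expectation maximization for the log-optimal portfolio, and Soft-Bayes is a relaxed stochastic form of it \cite{Lin2020}.
Its quantum extension starts at $\rho_1 = I / D$ and iterates
\[
\rho_{t+1} \propto \exp \left( \log \rho_t + \log ( - \nabla f( \rho_t ) ) \right) .
\]
If $\sum_n A_n$ is positive definite, the average of the first $T$ iterates has optimization error at most $( \log D ) / T$ in ML QST \cite{Lin2021}.

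For channels, the obvious attempt is to start at $\Jdep$ and iterate
\[
J^{(t+1)} = \exp \left( \log J^{(t)} + \log ( - \nabla f( J^{(t)} ) ) - H_t \otimes I_{\cY} \right) ,
\]
where $H_t$ is chosen to make $J^{(t+1)}$ a channel.
This fails.
Take one data point $A = P_0 \oplus P_1$, block diagonal in a two-dimensional $\cY$.
Since the exponential is not operator monotone, we can choose positive definite $P_0$ and $P_1$ such that $\log P_0 - \log P_1$ is positive definite while $P_0 - P_1$ has a negative eigenvalue.
After $t$ steps the iterate has the form $\exp( t \log A - H \otimes I_{\cY} )$, so it maximizes $t \tr( J \log A ) - \tr( J \log J )$ over channels.
The iterates therefore converge to $I \oplus 0$, whose likelihood is $\tr P_0$.
Sending the negative eigenspace of $P_0 - P_1$ to the second output gives a strictly larger likelihood.
Over states, $\tr( \rho A )$ and $\tr( \rho \log A )$ have the same maximizers; over channels, they need not.

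\section{Maximum-Likelihood Quantum Process Tomography by Schatten Scaling}

We first define a dual potential.
We then give a step that lowers the potential and a formula that turns a dual point into a comb.
The algorithm combines the two.

\subsection{A Dual Potential}

Fix $\varepsilon \in ( 0, 1 ]$ and set
\[
\gamma \coloneqq \varepsilon / 4, \qquad \ell \coloneqq 2 + \log D, \qquad L \coloneqq \log ( D^3 / \gamma^2 ) .
\]
Note that $L \geq \log 128 > 3$.
We replace each $A_n$ by the positive definite matrix
\[
\tilde{A}_n \coloneqq ( 1 - \gamma ) A_n + \gamma \frac{\tr A_n}{D} I ,
\]
which has the same trace.
Let $\tilde{f}$ be the resulting objective function, and let $f^\star$ and $\tilde{f}^\star$ be the minima of $f$ and $\tilde{f}$ over $\cC$.
Since combs have trace $D_{\cX}$, we have $\tilde{f}( J ) = f( ( 1 - \gamma ) J + \gamma \Jdep )$ on $\cC$.
Hence
\begin{equation} \label{eq_smoothing}
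f^\star \leq \tilde{f}^\star \leq f^\star - \log ( 1 - \gamma ) \leq f^\star + \varepsilon / 2 .
\end{equation}

A \emph{dual point} $( c, g )$ consists of positive numbers $c_1, \ldots, c_N$ and an invertible matrix $g_k$ on $\cG_k$ for each $1 \leq k \leq r$.
Write $\Lambda_k \coloneqq g_k g_k^{\ct}$, $\bar{g}_k \coloneqq g_k \otimes I_{\cY_k}$, and $\bar{g}_0 \coloneqq 1$.
For $0 \leq k \leq r$, define positive definite matrices on $\cH_k$ by
\[
S_r \coloneqq \sum_n c_n \tilde{A}_n, \qquad S_k \coloneqq \tr_{\cX_{k+1}} \Lambda_{k+1} \quad ( k < r ), \qquad M_k \coloneqq \bar{g}_k^{-1} S_k \bar{g}_k^{-\ct} .
\]
For $p \geq 1$, let $\mu_k \coloneqq \lVert M_k \rVert_p$.
The potential is
\[
\Psi_p( c, g ) \coloneqq \sum_{k=0}^r \log \mu_k - \sum_{n=1}^N w_n \log \frac{c_n}{w_n} .
\]
The following weak duality is proved in Appendix \ref{app_duality}.

\begin{proposition} \label{prop_duality}
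For any dual point and any comb $J$, the positive numbers $s_n \coloneqq c_n \tr( \tilde{A}_n J ) / ( \mu_0 \cdots \mu_r )$ sum to at most one, and
\[
\tilde{f}( J ) + \Psi_p( c, g ) = \KL( w \Vert s ) \geq 0 .
\]
\end{proposition}

Thus $\tilde{f}( J ) + \Psi_p( c, g )$ is a computable upper bound on $\tilde{f}( J ) - \tilde{f}^\star$.

\subsection{Schatten Scaling}

Given a dual point and $p$, compute for $0 \leq k \leq r$ the matrices on $\cH_k$
\[
\hat{M}_k \coloneqq M_k / \mu_k, \qquad \tau_k \coloneqq \hat{M}_k^{p}, \qquad W_k \coloneqq \mu_k^{-1/2} \bar{g}_k^{-\ct} \hat{M}_k^{(p-1)/2} .
\]
Next, compute for $1 \leq k \leq r$ the matrices on $\cG_k$
\begin{align*}
\alpha_k & \coloneqq \tr_{\cY_k} \tau_k, & B_k & \coloneqq g_k^{\ct} ( W_{k-1} \otimes I_{\cX_k} ), \\
C_k & \coloneqq ( B_k^{\ct} \alpha_k B_k )^{1/2}, & E_k & \coloneqq B_k C_k^{-1} B_k^{\ct} .
\end{align*}
All of these are invertible.
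Finally, compute the numbers
\[
F_k \coloneqq \tr C_k, \qquad q_n \coloneqq c_n \tr( W_r^{\ct} \tilde{A}_n W_r ), \qquad \delta \coloneqq \KL( w \Vert q ) - 2 \sum_{k=1}^r \log F_k .
\]
Appendix \ref{app_descent} shows that $q$ is a probability vector and that $F_k \leq 1$ is the root fidelity between the density matrices $\alpha_k$ and $B_k B_k^{\ct}$.
The first comes from $M_k$ and the second from $M_{k-1}$.
Thus the \emph{residual} $\delta$ measures the disagreement along the chain $M_0, \ldots, M_r$, and between its last link and the data.

The \emph{scaling step} is
\begin{equation} \label{eq_step}
c_n^+ \coloneqq c_n \left( \frac{w_n}{q_n} \right)^{1/(2p)}, \qquad g_k^+ \coloneqq g_k E_k^{-1/(4p)} .
\end{equation}
The \emph{rounded point} is $J \coloneqq K_r K_r^{\ct}$, where $K_0 \coloneqq 1$ and
\begin{equation} \label{eq_round}
K_k \coloneqq \left( \left[ ( K_{k-1} \otimes I_{\cX_k} ) C_k^{-1} B_k^{\ct} \right] \otimes I_{\cY_k} \right) \tau_k^{1/2} .
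\end{equation}
The next two propositions are proved in Appendices \ref{app_descent} and \ref{app_rounding}.

\begin{proposition} \label{prop_descent}
For any dual point, $\Psi_p( c^+, g^+ ) \leq \Psi_p( c, g ) - \delta / ( 2 p )$.
\end{proposition}

\begin{proposition} \label{prop_rounding}
The rounded point $J$ is a comb.
If the dual point satisfies
\begin{equation} \label{eq_invariant}
\tilde{f}( \Jdep ) + \Psi_p( c, g ) \leq 2 \log D ,
\end{equation}
then $\tilde{f}( J ) + \Psi_p( c, g ) \leq 15 r L ( \delta + \ell / p )$.
\end{proposition}

Schatten Scaling proceeds as follows.
\begin{itemize}
\item Start with $p = r$, $g_k = I$, and $c_n = w_n / \tr A_n$.
\item In each iteration, compute $\delta$ and the rounded point $J$, and take the first action that applies.
\begin{enumerate}
\item If $\tilde{f}( J ) + \Psi_p( c, g ) \leq \varepsilon / 2$, output $\hat{J} \coloneqq ( 1 - \gamma ) J + \gamma \Jdep$ and stop.
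\item If $\delta \leq \ell / p$, double $p$.
\item Otherwise, take the scaling step \eqref{eq_step}.
\end{enumerate}
\end{itemize}
Our main result is proved in Appendix \ref{app_main}.

\begin{theorem} \label{thm_main}
For every data-set and every $\varepsilon \in ( 0, 1 ]$, Schatten Scaling outputs a comb $\hat{J}$ with $f( \hat{J} ) \leq f^\star + \varepsilon$ after at most
\[
3 \cdot 10^4 \, \frac{r^2 L^2 \ell}{\varepsilon} = O \left( \frac{r^2 \log^3 ( D / \varepsilon )}{\varepsilon} \right)
\]
iterations.
Each iteration takes $O( N D^2 + D^3 )$ time.
\end{theorem}

\begin{remark}
The data enter an iteration only through one weighted sum $\sum_n c_n \tilde{A}_n$ and two evaluations of the map $X \mapsto ( \tr( \tilde{A}_n X ) )_n$.
When these maps admit fast transforms, their cost replaces the term $N D^2$.
No iteration requires a line search, a projection onto $\cC$, or an inner optimization problem.
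\end{remark}

\subsection{Theoretical Comparison with Existing Algorithms} \label{sec_comparison}

The methods designed for ML QPT \cite{Jezek2003,Anis2012,Knee2018} have no iteration bounds to compare with.
Table \ref{tab_comparison} therefore specializes the guarantees of general-purpose methods to \eqref{eq_problem}, with $w_n = 1 / N$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Iterations & Subproblem per iteration \\
\midrule
Barrier subgradient \cite{Nesterov2011} & $\tilde{O}( D / \varepsilon^2 )$ & log-det program over $\cC$ \\
NoLips \cite{Bauschke2017,Lu2018} & $\tilde{O}( D / \varepsilon )$ & log-det program over $\cC$ \\
Frank--Wolfe \cite{Zhao2023} & $\tilde{O}( N / \varepsilon )$ & semi-definite program over $\cC$ \\
Interior point \cite{Nesterov1994} & $\tilde{O}( \sqrt{N + D} )$ & Newton system \\
Schatten Scaling & $\tilde{O}( 1 / \varepsilon )$ & $O( r )$ eigendecompositions \\
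\bottomrule
\end{tabular}
\caption{Iteration complexities for ML QPT.}
\label{tab_comparison}
\end{table}

The first two rows use the barrier $- \log \det$, whose parameter is $D$.
For NoLips, $f$ is $1$-smooth relative to this barrier, and the Bregman divergence between $( 1 - \gamma ) J^\star + \gamma \Jdep$ and $\Jdep$ is at most $D \log ( 1 / \gamma )$.

The total time of Schatten Scaling is $\tilde{O}( ( N D^2 + D^3 ) / \varepsilon )$.
Up to logarithmic factors, this saves a factor $D$ over the bound for NoLips, even if each subproblem of NoLips is charged only $O( D^3 )$.
It also matches, for all processes, the bound known for states \cite{Lin2021}.
Interior-point methods remain preferable when $\varepsilon$ is very small.

\section{Relative-Error Optimization over Quantum Strategies} \label{sec_strategies}

With one data point $A$, Theorem \ref{thm_main} gives a strategy $\hat{J}$ such that
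\[
\tr( A \hat{J} ) \geq e^{-\varepsilon} \max_{J \in \cC} \tr( A J ) .
\]
For $r = 1$ and a bipartite state $A$, the negative logarithm of this maximum is the conditional min-entropy of $\cY$ given $\cX$ \cite{Konig2009}.
Hence the min-entropy can be computed to additive error $\varepsilon$ in $\tilde{O}( 1 / \varepsilon )$ iterations.
An additive approximation of the maximum would need error of order $\varepsilon / \dim \cY$ to achieve this in general.

Worst-case objectives reduce to the likelihood.
The following corollary, proved in Appendix \ref{app_maxmin}, extends the width-independence of \cite{Jain2011b,Peng2012,AllenZhu2016} from states to strategies.

\begin{corollary} \label{cor_maxmin}
Let $A_1, \ldots, A_N \geq 0$ be non-zero and let $\varepsilon \in ( 0, 1 ]$.
With at most $1 + 2 \varepsilon^{-2} L^2 \log N$ runs of Schatten Scaling at accuracy $\varepsilon$, one obtains a comb $\bar{J}$ such that
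\[
\min_n \tr( A_n \bar{J} ) \geq e^{-2 \varepsilon} \max_{J \in \cC} \min_n \tr( A_n J ) .
\]
\end{corollary}

In a quantum interactive proof, the prover's behaviour is a comb $J$, and the verifier accepts with probability $\tr( A J )$ for some $A \geq 0$ \cite{Gutoski2007}.
The dimension $D$ is exponential in the size of the verifier, so our iteration bound is polynomial in that size.
Appendix \ref{app_pspace} accounts for finite precision and proves the following.

\begin{theorem} \label{thm_pspace}
There is a deterministic polynomial-space algorithm for the following task.
The input is an integer $m \geq 1$ in unary and the circuits of a verifier with any number of rounds, written with Hadamard, phase, and Toffoli gates.
The output is a rational number in $[ e^{-1/m} \omega, e^{1/m} \omega ]$, where $\omega$ is the maximum acceptance probability over all provers.
\end{theorem}

Consequently, suppose a problem has a quantum interactive proof with polynomially many rounds, completeness $a$, and soundness $b$.
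If $a$ is a positive rational computable in polynomial time and $a \geq ( 1 + 1 / \mathrm{poly} ) b$, then the problem is in $\mathrm{PSPACE}$.
The theorem of Jain, Ji, Upadhyay, and Watrous \cite{Jain2011a} covers the case $a - b \geq 1 / \mathrm{poly}$.
Here both $a$ and $b$ may be exponentially small.
Our proof does not use their theorem, nor the reduction of proof systems to three messages.

\section{Discussions}

\subsection{Can the Algorithm Be Made Stochastic?}

The aim of \cite{Lin2020} was an iteration whose cost is independent of the sample size.
Schatten Scaling keeps one multiplier $c_n$ per data point and updates all of them in each iteration.
The structure suggests updating only a random subset, but we have no analysis of such a variant.
We also do not know whether the factor $r^2$ is necessary, or whether $\log^3 ( D / \varepsilon )$ can be lowered to the $\log D$ known for states.

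\subsection{Connection with the Fixed-Point Iteration}

For $X > 0$ on $\cX \otimes \cY$, define the normalization
\[
\mathcal{N}( X ) \coloneqq ( ( \tr_{\cY} X )^{-1/2} \otimes I ) \, X \, ( ( \tr_{\cY} X )^{-1/2} \otimes I ) .
\]
The iteration of \cite{Jezek2003} maps $J$ to $\mathcal{N}( R J R )$ with $R = - \nabla f( J )$.
For $r = 1$, our rounded point simplifies to
\[
J = \mathcal{N} \left( S_1 \left( ( \Lambda_1^{-1} \otimes I ) S_1 \right)^{p-1} \right) .
\]
Both methods thus normalize a long product in which a weighted sum of the data matrices alternates with a matrix on the input space.
In the fixed-point iteration the factors change from step to step and do not commute.
In Schatten Scaling they are all equal, and it is the repeated factor that is updated.
The product is then governed by a power of one positive matrix, to which trace inequalities apply.

\appendix

\section{Proof of Proposition \ref{prop_duality}} \label{app_duality}

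Since $M_k \leq \mu_k I$, we have
\begin{equation} \label{eq_domination}
S_k \leq \mu_k \, \Lambda_k \otimes I_{\cY_k} \qquad ( 1 \leq k \leq r ) .
\end{equation}
Let $J_0, \ldots, J_r$ be as in \eqref{eq_comb}.
Then
\[
\tr( S_k J_k ) \leq \mu_k \tr( \Lambda_k ( J_{k-1} \otimes I_{\cX_k} ) ) = \mu_k \tr( S_{k-1} J_{k-1} ) ,
\]
and $\tr( S_0 J_0 ) = \mu_0$.
Hence $\sum_n c_n \tr( \tilde{A}_n J ) = \tr( S_r J_r ) \leq \mu_0 \cdots \mu_r$, that is, $\sum_n s_n \leq 1$.
The identity $\tilde{f}( J ) + \Psi_p = \KL( w \Vert s )$ follows by expanding the logarithms.
Jensen's inequality gives $\KL( w \Vert s ) \geq - \log \sum_n s_n \geq 0$. \qed

\section{Proof of Proposition \ref{prop_descent}} \label{app_descent}

We use two known inequalities.
The first is H\"{o}lder's inequality $\lVert X Y \rVert_{2p} \leq \lVert X \rVert_{4p} \lVert Y \rVert_{4p}$ \cite{Bhatia1997}.
The second is the Araki--Lieb--Thirring inequality \cite{Araki1990}: for $X, Y \geq 0$ and $m \geq 1$,
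\[
\tr ( X Y X )^m \leq \tr( X^{2m} Y^m ) .
\]

\begin{lemma} \label{lem_scaling}
Let $T$ be a non-zero rectangular matrix and let $p \geq 1$.
Let $\tau$ and $\tau'$ be the matrices $( T T^{\ct} )^p$ and $( T^{\ct} T )^p$ normalized to unit trace.
For positive definite $P$ and $Q$ of matching sizes, the matrix $T^+ \coloneqq P^{1/(4p)} T Q^{1/(4p)}$ satisfies
\[
\log \lVert T^+ \rVert_{2p}^2 \leq \log \lVert T \rVert_{2p}^2 + \frac{\log \tr( \tau P ) + \log \tr( \tau' Q )}{2p} .
\]
\end{lemma}

\begin{proof}
Let $T = U \Sigma V^{\ct}$ be a compact singular value decomposition.
By H\"{o}lder's inequality,
\[
\lVert T^+ \rVert_{2p} \leq \lVert P^{1/(4p)} U \Sigma^{1/2} \rVert_{4p} \, \lVert Q^{1/(4p)} V \Sigma^{1/2} \rVert_{4p} .
\]
By the Araki--Lieb--Thirring inequality with $m = 2p$,
\begin{align*}
\lVert P^{1/(4p)} U \Sigma^{1/2} \rVert_{4p}^{4p}
& = \tr \left( P^{1/(4p)} ( T T^{\ct} )^{1/2} P^{1/(4p)} \right)^{2p} \\
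& \leq \tr( P ( T T^{\ct} )^p ) = \lVert T \rVert_{2p}^{2p} \tr( \tau P ) .
\end{align*}
Likewise, the $4p$-th power of the second factor is at most $\lVert T \rVert_{2p}^{2p} \tr( \tau' Q )$.
Taking logarithms proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_descent}]
For $k < r$, let $x$ range over an orthonormal basis of $\cX_{k+1}$.
Define the block rows
\[
T_k \coloneqq \left[ \, \bar{g}_k^{-1} ( I_{\cH_k} \otimes x^{\ct} ) g_{k+1} \, \right]_x \quad ( k < r ), \qquad
T_r \coloneqq \left[ \, \sqrt{c_n} \, \bar{g}_r^{-1} \tilde{A}_n^{1/2} \, \right]_n .
\]
Then $T_k T_k^{\ct} = M_k$ and $\lVert T_k \rVert_{2p}^2 = \mu_k$ for all $k$.
The two density matrices that Lemma \ref{lem_scaling} associates with $T_k$ are $\tau_k$ and
\[
\tau_k' = \mu_k^{-1} T_k^{\ct} \hat{M}_k^{p-1} T_k = ( \bar{g}_k T_k )^{\ct} W_k W_k^{\ct} ( \bar{g}_k T_k ) .
\]
For $k < r$, the diagonal block of $\tau_k'$ indexed by $x$ is $g_{k+1}^{\ct} ( W_k W_k^{\ct} \otimes x x^{\ct} ) g_{k+1}$.
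These blocks sum to $B_{k+1} B_{k+1}^{\ct}$.
The $n$-th diagonal block of $\tau_r'$ has trace $q_n$.
In particular,
\begin{equation} \label{eq_normalized}
\lVert B_k \rVert_2 = 1, \qquad \sum_n q_n = 1, \qquad F_k = \lVert \alpha_k^{1/2} B_k \rVert_1 \leq 1 .
\end{equation}

The step \eqref{eq_step} replaces $T_k$ by $P^{1/(4p)} T_k Q^{1/(4p)}$, with the following $P$ and $Q$.
\begin{itemize}
\item For $k = 0$, $P = 1$. For $k \geq 1$, $P = E_k \otimes I_{\cY_k}$, and
\[
\tr( \tau_k P ) = \tr( \alpha_k E_k ) = \tr( B_k^{\ct} \alpha_k B_k C_k^{-1} ) = F_k .
\]
\item For $k = r$, $Q = \bigoplus_n ( w_n / q_n ) I$, and $\tr( \tau_r' Q ) = \sum_n w_n = 1$.
For $k < r$, $Q = \bigoplus_x E_{k+1}^{-1}$, and
\[
\tr( \tau_k' Q ) = \tr( B_{k+1}^{\ct} E_{k+1}^{-1} B_{k+1} ) = \tr C_{k+1} = F_{k+1} .
\]
\end{itemize}
By Lemma \ref{lem_scaling}, $\sum_k \log \mu_k$ changes by at most $p^{-1} \sum_{k=1}^r \log F_k$.
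The remaining term of $\Psi_p$ changes by exactly $- \KL( w \Vert q ) / ( 2 p )$.
The two changes add up to $- \delta / ( 2 p )$.
\end{proof}

\section{Proof of Proposition \ref{prop_rounding}} \label{app_rounding}

Put $P_k \coloneqq C_k^{-1} B_k^{\ct}$, so that
\begin{equation} \label{eq_P}
P_k \alpha_k P_k^{\ct} = I_{\cG_k} .
\end{equation}
By \eqref{eq_round} and \eqref{eq_P},
\[
\tr_{\cY_k} ( K_k K_k^{\ct} ) = ( K_{k-1} \otimes I ) P_k \alpha_k P_k^{\ct} ( K_{k-1} \otimes I )^{\ct} = K_{k-1} K_{k-1}^{\ct} \otimes I_{\cX_k} .
\]
Thus $J$ is a comb.
Let $s$ be the vector that Proposition \ref{prop_duality} associates with $J$.
We must bound $\KL( w \Vert s )$.
We show that $s$ is close to $q$ in the Hellinger sense and that no entry of $s$ is far below the corresponding entry of $q$.

\begin{lemma} \label{lem_hellinger}
It holds that
\[
1 - \sum_n \sqrt{q_n s_n} \leq r \left( \frac{\ell}{p} - 2 \sum_{k=1}^r \log F_k \right) .
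\]
\end{lemma}

\begin{proof}
Let $\nu_0 \coloneqq 1$ and $\nu_{k+1} \coloneqq \nu_k \sqrt{\mu_k}$.
For $0 \leq k \leq r$, define
\[
\Xi_k \coloneqq \frac{\bar{g}_k^{\ct} K_k}{\nu_k}, \qquad
u_k \coloneqq 1 - \re \langle \hat{M}_k^{p/2}, \Xi_k \rangle, \qquad
v_k \coloneqq 1 - \re \langle \hat{M}_k^{(p+1)/2}, \Xi_k \rangle .
\]
Since $\hat{M}_0 = \Xi_0 = 1$, we have $v_0 = 0$.
Since $S_k = \mu_k \bar{g}_k \hat{M}_k \bar{g}_k^{\ct}$, the definitions give
\begin{equation} \label{eq_identities}
\frac{\tr( K_k^{\ct} S_k K_k )}{\nu_{k+1}^2} = \langle \Xi_k, \hat{M}_k \Xi_k \rangle, \qquad
\frac{\re \tr( W_k^{\ct} S_k K_k )}{\nu_{k+1}} = 1 - v_k .
\end{equation}

\emph{Step 1: from $v_{k-1}$ to $u_k$.}
For $k \geq 1$, let $\Xi_k' \coloneqq g_k^{\ct} ( K_{k-1} \otimes I_{\cX_k} ) / \nu_k$.
For any matrices $X$ and $Y$ on $\cH_{k-1}$,
\[
\langle g_k^{\ct} ( X \otimes I ), g_k^{\ct} ( Y \otimes I ) \rangle = \tr( X^{\ct} S_{k-1} Y ) .
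\]
By \eqref{eq_identities} and $\hat{M}_{k-1} \leq I$, it follows that
\[
\lVert \Xi_k' \rVert_2 \leq \lVert \Xi_{k-1} \rVert_2, \qquad \re \langle B_k, \Xi_k' \rangle = 1 - v_{k-1} .
\]
Consider the linear map $\mathcal{V}( X ) \coloneqq ( X P_k \otimes I_{\cY_k} ) \tau_k^{1/2}$ from matrices on $\cG_k$ to matrices on $\cH_k$.
It preserves inner products, because \eqref{eq_P} gives
\[
\langle \mathcal{V}( X ), \mathcal{V}( Y ) \rangle = \tr( X^{\ct} Y P_k \alpha_k P_k^{\ct} ) = \langle X, Y \rangle .
\]
Moreover, $\mathcal{V}( \Xi_k' ) = \Xi_k$ and $\langle \tau_k^{1/2}, \mathcal{V}( B_k ) \rangle = \tr( \alpha_k E_k ) = F_k$.
By induction, $\lVert \Xi_k \rVert_2 \leq 1$ for all $k$.

The matrices $\tau_k^{1/2}$ and $\mathcal{V}( B_k )$ are unit vectors for $\lVert \cdot \rVert_2$, by \eqref{eq_normalized}.
Their distance is $b_k \coloneqq \sqrt{2 - 2 F_k}$.
Extend $\Xi_k$ to a unit vector by appending one coordinate, and extend the other two vectors by zero.
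The extension of $\Xi_k$ is at distance $\sqrt{2 u_k}$ from $\tau_k^{1/2}$ and at distance $\sqrt{2 v_{k-1}}$ from $\mathcal{V}( B_k )$.
The triangle inequality gives
\begin{equation} \label{eq_step1}
\sqrt{2 u_k} \leq \sqrt{2 v_{k-1}} + b_k .
\end{equation}

\emph{Step 2: from $u_k$ to $v_k$.}
Let $\lambda_i$ be the eigenvalues of $\tau_k$.
Let $Y$ be the random variable that equals $- \log \lambda_i$ with probability $\lambda_i$.
There are at most $D$ eigenvalues, so $\mathsf{P}( Y > \log D + y ) \leq e^{-y}$ for $y \geq 0$.
Hence $( \mathsf{E}[ Y^2 ] )^{1/2} \leq \log D + \sqrt{2} \leq \ell$.
Using $1 - e^{-y} \leq y$, we get
\[
\lVert \hat{M}_k^{p/2} - \hat{M}_k^{(p+1)/2} \rVert_2^2 = \sum_i \lambda_i \left( 1 - \lambda_i^{1/(2p)} \right)^2 \leq \frac{\mathsf{E}[ Y^2 ]}{4 p^2} \leq \frac{\ell^2}{4 p^2} .
\]
Since $\lVert \Xi_k \rVert_2 \leq 1$, the Cauchy--Schwarz inequality gives
\begin{equation} \label{eq_step2}
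2 v_k \leq 2 u_k + \ell / p .
\end{equation}

\emph{Step 3: conclusion.}
For non-negative $x$, $y$, and $z$, we have $\sqrt{( x + y )^2 + z} \leq \sqrt{x^2 + z} + y$.
Induction with \eqref{eq_step1} and \eqref{eq_step2} therefore yields
\[
\sqrt{2 v_k} \leq \sqrt{k \ell / p} + b_1 + \cdots + b_k .
\]
Since $b_k^2 \leq - 2 \log F_k$, we obtain
\[
v_r \leq \frac{r \ell}{p} + \left( \sum_k b_k \right)^2 \leq r \left( \frac{\ell}{p} - 2 \sum_k \log F_k \right) .
\]
Finally, $s_n = c_n \tr( K_r^{\ct} \tilde{A}_n K_r ) / \nu_{r+1}^2$.
By the Cauchy--Schwarz inequality and \eqref{eq_identities},
\[
\sum_n \sqrt{q_n s_n} \geq \sum_n \frac{c_n \re \tr( W_r^{\ct} \tilde{A}_n K_r )}{\nu_{r+1}} = 1 - v_r . \qedhere
\]
\end{proof}

\begin{lemma} \label{lem_ratio}
If \eqref{eq_invariant} holds, then
\begin{equation} \label{eq_product}
\frac{D_{\cY} \, \mu_0 \cdots \mu_r}{\tr S_r} \leq D^2 ,
\end{equation}
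and $q_n \leq e^L s_n$ for all $n$.
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
\log \frac{\tr S_r}{D_{\cY}} = \log \sum_n w_n \frac{c_n \tr( \tilde{A}_n \Jdep )}{w_n} \geq \sum_n w_n \log \frac{c_n}{w_n} - \tilde{f}( \Jdep ) .
\]
So the logarithm of the left side of \eqref{eq_product} is at most $\tilde{f}( \Jdep ) + \Psi_p \leq 2 \log D$.

Put $Z \coloneqq W_r W_r^{\ct}$.
We have $\tr( S_r Z ) = \sum_n q_n = 1$ and $S_r \geq \gamma ( \tr S_r ) I / D$.
Hence $\tr Z \leq D / ( \gamma \tr S_r )$, and
\[
q_n \leq c_n \tr \tilde{A}_n \tr Z \leq \frac{c_n D \tr A_n}{\gamma \tr S_r} .
\]
On the other hand, $\tilde{A}_n \geq \gamma ( \tr A_n ) I / D$ and $\tr J = D_{\cX}$ give
\[
s_n \geq \frac{c_n \gamma \tr A_n}{D_{\cY} \, \mu_0 \cdots \mu_r} .
\]
By \eqref{eq_product}, $q_n / s_n \leq D^3 / \gamma^2 = e^L$.
\end{proof}

The last lemma is a variant of the familiar comparison between relative entropy and Hellinger distance under a bounded likelihood ratio \cite{Birge1998}.

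\begin{lemma} \label{lem_kl}
Let $w$, $q$, and $s$ be positive vectors with $\sum_n w_n = \sum_n q_n = 1$ and $\sum_n s_n \leq 1$.
Suppose that $q_n \leq e^L s_n$ for all $n$, where $L \geq 3$.
With $v \coloneqq 1 - \sum_n \sqrt{q_n s_n}$,
\[
\KL( w \Vert s ) \leq ( 1 + L ) \KL( w \Vert q ) + 15 L v .
\]
\end{lemma}

\begin{proof}
Put $x_n \coloneqq \sqrt{s_n / q_n} \geq e^{-L/2}$ and $h( x ) \coloneqq L ( x^{-2/L} - 1 )$.
By Jensen's inequality,
\[
\sum_n w_n \log x_n^{-2/L} \leq \KL( w \Vert q ) + \log \sum_n q_n x_n^{-2/L} .
\]
Multiply by $L$, use $\log y \leq y - 1$, and add $\KL( w \Vert q )$ to both sides.
This gives
\[
\KL( w \Vert s ) \leq ( 1 + L ) \KL( w \Vert q ) + \sum_n q_n h( x_n ) .
\]
We claim that $h( x ) \leq 2 ( 1 - x ) + 7 L ( 1 - x )^2$ for $x \geq e^{-L/2}$.
For $x \geq 1/2$, this follows from Taylor's theorem, since $h( 1 ) = 0$, $h'( 1 ) = - 2$, and
\[
h''( x ) = 2 ( 1 + 2 / L ) x^{-2 - 2/L} \leq 32 \leq 14 L .
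\]
For $e^{-L/2} \leq x < 1/2$, we have $h( x ) \leq ( e - 1 ) L \leq 7 L ( 1 - x )^2$.
This proves the claim.
Now $\sum_n q_n ( 1 - x_n ) = v$, and $\sum_n q_n ( 1 - x_n )^2 = 2 v - 1 + \sum_n s_n \leq 2 v$.
Hence $\sum_n q_n h( x_n ) \leq ( 2 + 14 L ) v \leq 15 L v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_rounding}]
We have shown that $J$ is a comb.
By Proposition \ref{prop_duality} and Lemmas \ref{lem_hellinger}--\ref{lem_kl},
\[
\tilde{f}( J ) + \Psi_p \leq ( 1 + L ) \KL( w \Vert q ) + 15 r L \left( \frac{\ell}{p} - 2 \sum_k \log F_k \right) .
\]
Since $\KL( w \Vert q ) \geq 0$, the right side is at most $15 r L ( \delta + \ell / p )$.
\end{proof}

\section{Proof of Theorem \ref{thm_main}} \label{app_main}

\emph{Correctness.}
The output is a convex combination of combs, so it is a comb.
By the stopping rule, Proposition \ref{prop_duality}, and \eqref{eq_smoothing},
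\[
f( \hat{J} ) = \tilde{f}( J ) \leq - \Psi_p + \varepsilon / 2 \leq \tilde{f}^\star + \varepsilon / 2 \leq f^\star + \varepsilon .
\]

\emph{Condition \eqref{eq_invariant}.}
At the start, $M_r = S_r$ has unit trace, so $\mu_r \leq 1$.
For $k < r$, we have $M_k = ( \dim \cX_{k+1} ) I$ and $p = r$, so $\mu_k \leq D^{1/r} \dim \cX_{k+1}$.
Therefore
\[
\tilde{f}( \Jdep ) + \Psi_p = \log D_{\cY} + \sum_{k=0}^r \log \mu_k \leq \log D_{\cY} + \log D_{\cX} + \log D = 2 \log D .
\]
Neither doubling $p$ nor a scaling step increases the potential.
Hence \eqref{eq_invariant} holds in every iteration.

\emph{Number of iterations.}
Put $a \coloneqq 30 r L \ell$ and $\Delta \coloneqq \tilde{f}^\star + \Psi_p \geq 0$.
Whenever the algorithm doubles $p$, we have $\delta \leq \ell / p$ and the stopping test has failed.
By Proposition \ref{prop_rounding},
\begin{equation} \label{eq_doubling}
\max \{ \Delta, \varepsilon / 2 \} \leq \tilde{f}( J ) + \Psi_p \leq a / p .
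\end{equation}
So $p$ is doubled only when $p \leq 2 a / \varepsilon$, and it never exceeds $4 a / \varepsilon$.

By Proposition \ref{prop_descent}, every scaling step lowers $\Delta$ by more than $\ell / ( 2 p^2 )$.
At the start $\Delta \leq 2 \ell$, so there are at most $4 r^2$ scaling steps with $p = r$.
When a later value $p$ is first used, $\Delta \leq 2 a / p$ by \eqref{eq_doubling}.
There are thus at most $4 a p / \ell = 120 r L p$ scaling steps with this value.
Each value of $p$ accounts for one more iteration, in which the algorithm doubles $p$ or stops.
Hence at most $121 r L p$ iterations use any given value $p$.
The values of $p$ sum to at most $8 a / \varepsilon$, and the total number of iterations is at most
\[
121 r L \cdot 8 a / \varepsilon = 29040 \, r^2 L^2 \ell / \varepsilon .
\]

\emph{Time per iteration.}
Computing $S_r$, $q$, and $\tilde{f}( J )$ takes $O( N D^2 + D^3 )$ time.
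The rest consists of a constant number of matrix operations on each $\cH_k$.
Since $\dim \cH_k \leq 2^{k-r} D$, these take $O( D^3 )$ time in total. \qed

\section{Proof of Corollary \ref{cor_maxmin}} \label{app_maxmin}

If $N = 1$, apply Theorem \ref{thm_main}.
Assume $N \geq 2$.
Let $\omega$ be the optimal value, let $J^\circ$ attain it, and put $t \coloneqq \min_n \tr A_n / D_{\cY}$.
Combs have trace $D_{\cX}$, so $\omega \leq D t$.

Whenever $\tr A_n / D_{\cY} > D t / \gamma$, scale $A_n$ down so that equality holds.
Call the resulting matrices $A_n' \leq A_n$.
The comb $J' \coloneqq ( 1 - \gamma ) J^\circ + \gamma \Jdep$ satisfies $\tr( A_n' J' ) \geq ( 1 - \gamma ) \omega$ for every $n$.
This follows from the first summand if $A_n$ was not scaled, and from the second if it was.

Run Schatten Scaling on the matrices $A_n'$ with any positive weights $w$.
By Theorem \ref{thm_main}, the numbers $y_n \coloneqq \log \tr( A_n' \hat{J} )$ satisfy
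\[
\sum_n w_n y_n \geq \log \omega + \log ( 1 - \gamma ) - \varepsilon \geq \log \omega - 3 \varepsilon / 2 .
\]
Since $\hat{J} \geq \gamma \Jdep$, we have $\gamma t \leq \tr( A_n' \hat{J} ) \leq D^2 t / \gamma$.
So the $y_n$ lie in a fixed interval of length at most $L$.

Now choose the weights of $m$ successive runs by exponential weights, with the $y_n$ as losses.
For losses in an interval of length $L$, the regret of this method is at most $L \sqrt{( m / 2 ) \log N}$ \cite[Theorem 2.2]{CesaBianchi2006}.
Take $m = \lceil 2 \varepsilon^{-2} L^2 \log N \rceil$.
Then, for every $n$, the average of $y_n$ over the runs is at least $\log \omega - 2 \varepsilon$.
Let $\bar{J}$ be the average of the outputs.
By concavity of the logarithm, $\tr( A_n \bar{J} ) \geq \tr( A_n' \bar{J} ) \geq e^{-2 \varepsilon} \omega$ for every $n$. \qed

\section{Proof of Theorem \ref{thm_pspace}} \label{app_pspace}

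In this section, ``poly'' means polynomial in the input length.
We use two facts.
Polynomial-space uniform circuits of size $2^{\mathrm{poly}}$ and depth poly can be evaluated in polynomial space \cite{Borodin1977}.
Iterated sums and products of matrices with rational real and imaginary parts are computable in $\mathrm{NC}$ \cite{Borodin1983}.
It thus suffices to describe a computation of polynomial depth on matrices of size $2^{\mathrm{poly}}$.

\emph{The input matrix.}
We have $\omega = \max_{J \in \cC} \tr( A J )$, where $A \geq 0$ is the operator of the verifier's accepting outcome \cite{Gutoski2007} and $D = 2^{\mathrm{poly}}$.
Each entry of $A$ is a sum over pairs of computation paths of the verifier.
It equals $2^{-h}$ times a Gaussian integer, where $h$ is the number of Hadamard gates, and can be computed exactly in polynomial depth.
If $A = 0$, output zero.
Otherwise, divide $A$ by its trace and restore this factor at the end.
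Take $N = 1$ and $\varepsilon = 1 / m$.
Then $w_1 = q_1 = c_1 = 1$ throughout, and $f^\star = - \log \omega$.

\emph{Tolerance to rounding.}
We have $\mu_k = \lVert S_k^{1/2} ( \Lambda_k^{-1} \otimes I ) S_k^{1/2} \rVert_p$ for $k \geq 1$, and $\mu_0 = \tr \Lambda_1$.
So $\Psi_p$ depends on $g_k$ only through $\Lambda_k$, and it is unchanged when a matrix $\Lambda_k$ is multiplied by a positive number.
We store $\Lambda_k$, scaled to have trace in $[ 1/2, 2 ]$, and use $g_k = \Lambda_k^{1/2}$ in each iteration.
Each $\mu_k$ is non-decreasing in $S_k$ and non-increasing in $\Lambda_k$.
Hence replacing every $\Lambda_k$ by a matrix between $e^{-\zeta} \Lambda_k$ and $e^{\zeta} \Lambda_k$ changes $\Psi_p$ by at most $2 r \zeta$.

In each iteration, approximate $\delta$ well enough to assert either $\delta \leq 2 \ell / p$ or $\delta > \ell / p$.
\begin{itemize}
\item In the first case, Proposition \ref{prop_rounding} gives $0 \leq \tilde{f}^\star + \Psi_p \leq 45 r L \ell / p$.
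Stop if $p \geq \lceil 90 r L \ell / \varepsilon \rceil$, and double $p$ otherwise.
Any integer within a constant factor above this threshold would serve equally well.
\item In the second case, take the scaling step and store the result with tolerance $\zeta = \ell / ( 8 r p^2 )$.
The potential falls by at least $\ell / ( 2 p^2 ) - 2 r \zeta = \ell / ( 4 p^2 )$.
\end{itemize}
The propositions are applied to the stored matrices, so rounding errors do not accumulate.
The potential never increases, and \eqref{eq_invariant} holds throughout.
The count in Appendix \ref{app_main} changes only by a constant factor, so both $p$ and the number of iterations are poly.
At the end, $0 \leq \tilde{f}^\star + \Psi_p \leq \varepsilon / 2$.
By \eqref{eq_smoothing}, $\lvert \Psi_p - \log \omega \rvert \leq \varepsilon / 2$.
We output $e^{\Psi_p}$, computed within a factor $e^{\varepsilon/2}$.

\emph{Conditioning.}
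We have $\lambda_{\min}( S_r ) \geq \gamma \tr S_r / D$ and $\lambda_{\min}( S_{k-1} ) \geq \lambda_{\min}( \Lambda_k )$.
Applying \eqref{eq_domination} downwards from $r$ gives
\[
\lambda_{\min}( \Lambda_k ) \geq \frac{\gamma \tr S_r}{D \, \mu_k \cdots \mu_r} .
\]
We also have $\tr \Lambda_1 = \mu_0$ and $\tr \Lambda_{k+1} = \tr S_k$.
Applying \eqref{eq_domination} upwards from $1$ gives
\[
\tr \Lambda_k \leq D_{\cY} \, \mu_0 \cdots \mu_{k-1} .
\]
By \eqref{eq_product}, $\tr \Lambda_k / \lambda_{\min}( \Lambda_k ) \leq D^3 / \gamma$ in every iteration.
Consequently, the singular values of all the matrices $\Lambda_k$, $S_k$, $M_k$, $\tau_k$, $W_k$, $\alpha_k$, $B_k$, $C_k$, and $E_k$ lie between $( D / \gamma )^{-O(p)}$ and $( D / \gamma )^{O(p)}$.
These bounds are $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$.

\emph{Depth of an iteration.}
An iteration is a composition of $O( r )$ products, partial traces, scalar operations, and powers of positive definite matrices.
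Since $p$ is an integer, each power is an integer power of some $X^\theta$ with rational $\lvert \theta \rvert \leq 1$.
After rescaling, $\kappa^{-1} I \leq X \leq I$ with $\kappa = 2^{\mathrm{poly}}$.
In the series
\[
X^\theta = \sum_{j \geq 0} \binom{\theta}{j} ( X - I )^j ,
\]
all coefficients have absolute value at most one.
The first $\lceil \kappa \log ( \kappa / \xi ) \rceil$ terms therefore give error at most $\xi$, and for $\xi = 2^{-\mathrm{poly}}$ they can be summed in polynomial depth.
The same series shows that $X \mapsto X^\theta$ is $\kappa^2$-Lipschitz on this range.

All operations in an iteration thus have Lipschitz constants $2^{\mathrm{poly}}$.
Carrying polynomially many bits per entry meets the required tolerances for $\delta$, $\Lambda_k$, and $\Psi_p$.
Scalar logarithms and exponentials to this precision take polynomial time.
Each iteration has polynomial depth, and there are polynomially many iterations. \qed

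\end{document}
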